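# Achieving a Given Financial Goal with Intermittent Cover: Deferred Term Insurance with a Short Deferral Period

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize the probability of leaving a given amount at death when term life insurance can be bought repeatedly, but each purchase takes effect only $m$ years later. The forces of interest and mortality, $r$ and $\lambda$, are constant, the loading is $\theta$, there is no risky asset, and the term is first taken to be instantaneous. For every $m$ we find the least wealth that secures the goal from time $m$ on. Its form changes at $(1+\theta)\lambda me^{-\lambda m}=1/e$. For $m>0$ up to this threshold, waiting for that wealth is optimal if and only if $\lambda\leqslant r$.

Our main result concerns $\lambda>r$. Without deferral, the optimal cover is known to be a single period. Fix an initial wealth below the no-deferral safe level and different from the no-deferral indifference level. We prove that, for all sufficiently small $m>0$, every optimal strategy has exactly $N\geqslant2$ separate periods of cover, where $N$ is the integer nearest to
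$$\frac{\pi}{4\arcsin(\gamma/2)},$$
provided that this number is not a half-integer. Here $\gamma=(\lambda-r)/((1+\theta)\lambda)$ below the indifference level, and $\gamma$ is one minus this ratio above it. We also give the asymptotic lengths of the periods and gaps and the gain over a single period. At least $N$ periods are still needed for $n$-year term policies when $n$ is small enough.

## 1. Introduction

A person who wishes to leave a fixed sum can save towards it, insure the shortfall, or do both. Premiums reduce savings and so enlarge the shortfall. If she cannot afford permanent cover, she must decide during which parts of her life to be insured.

Richard (1975) studied life insurance purchases by maximizing utility. Bayraktar, Promislow and Young (2014) maximized the probability of reaching a bequest goal. For instantaneous term insurance and constant mortality, they found that one period of cover is optimal. Either the policyholder insures at once and continues until her money runs out, or she waits until she can insure for life. The same authors later treated age-dependent mortality (2015), and consumption with a risky asset (2016). In these papers cover begins when it is paid for.

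Li and Zhang (2023) brought $m$-year deferred $n$-year term insurance into this problem. In their formulas the deferral enters through factors such as $e^{-\lambda m}-e^{-\lambda(m+n)}$ and through an "ideal value" of wealth. Their purchasing rules keep the shape found for $m=0$. Their contract raises a question that, to our knowledge, has not been asked. *If the policyholder may buy it repeatedly, and each purchase starts its own deferral period, is one unbroken period of cover still best?*

For $\lambda>r$ the answer is in general no, even for a very short deferral. The premium for cover at time $t$ leaves the account at time $t-m$. Two insured instants less than $m$ apart therefore each enlarge the shortfall at the other. For instants further apart, the effect runs in one direction only. This acts as a short-range repulsion. We show that it splits the single switch between cover and no cover into exactly $2N-1$ switches, with $N$ independent of $m$. Every integer $N\geqslant2$ occurs for some parameters.

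The count comes from an extremal problem for subsets of the line. The closest result we know is that of Antoniuk and Reiher (2024). They found the sharp lower bound, in terms of density, for the measure of pairs at distance at most one in a subset of a circle. Equally spaced intervals attain it when the circumference permits. Our problem has an additional linear potential, and we need its exact minimizer and uniqueness, so we give a separate proof. Its left-to-right induction resembles the rewiring of two-coloured paths in Antoniuk, Dudek and Ruciński (2023). The reduction to sets of success follows the idea of quantile hedging (Föllmer and Leukert, 1999). For control delays in other settings, see Bayraktar and Egami (2007) and Aïd et al. (2015).

Section 2 computes the cost of covering a given set of times, finds the ideal value, and decides when waiting for it is optimal. Section 3 proves the main result and transfers it to policies with a positive term. Section 4 concludes, and the Appendix solves the extremal problem. We use none of the formulas for the maximum probability in Li and Zhang (2023).

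## 2. Purchasing instantaneous $m$-year deferred term life insurance under the deterministic framework

The policyholder's account earns the force of interest $r>0$. Her future lifetime $\delta_d$ is exponential with parameter $\lambda>0$, and her goal is normalized to $1$. Let $\theta\geqslant0$ and $h=(1+\theta)\lambda$. A unit policy bought at time $s$ pays $1$ at death if $s+m<\delta_d\leqslant s+m+n$. Its single premium is that of Li and Zhang (2023),
$${}_{m|}K_n=h\int_m^{m+n}e^{-(r+\lambda)u}\,du .$$
As $n\to0$, the premium per year of cover tends to
$$H=\beta e^{-rm},\qquad\text{where }\beta=he^{-\lambda m}.$$
We work in this limit until Corollary 3.4.

A strategy is a measurable benefit $D(t)\geqslant0$ with $D=0$ on $[0,m)$. At time $t$ the policyholder pays at the rate $HD(t+m)$, so her wealth is
$$W(t)=e^{rt}\Big(w-\beta\int_m^{t+m}e^{-ru}D(u)\,du\Big).\tag{2.1}$$
The strategy is admissible if $W\geqslant0$. Its *covered set* is $\{t:W(t)+D(t)\geqslant1\}$, and it *covers* every subset of that set. Null sets are ignored throughout. Define
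$$\Phi_m(w)=\sup_D\mathbf P\big(W(\delta_d)+D(\delta_d)\geqslant1\big).$$

**Remark.** Insurance cannot help before time $m$. In this model we therefore define the *ideal value* $w_m^*$ as the least wealth from which $[m,\infty)$ can be covered.

**Proposition 2.1.** *Let $Z(t)=1+\sum_{j\geqslant1}(-\beta)^j(t-jm)_+^j/j!$.*

1. *If $\beta m\leqslant1/e$, then $w_m^*=H/(r+H)$.*
2. *If $\beta m>1/e$, then $Z$ has a first zero $T_*$, and*
$$w_m^*=1-r\int_0^{T_*}e^{-rt}Z(t)\,dt.$$
*This value is attained by a strategy that pays no premium after time $T_*-m$.*
3. *Let $m>0$, $\beta m\leqslant1/e$ and $0<w<w_m^*$. Waiting until wealth reaches $w_m^*$, and then insuring for life, succeeds with probability $e^{-\lambda m}(w/w_m^*)^{\lambda/r}$. This is optimal if and only if $\lambda\leqslant r$.*

If $\theta=0$, the first case always holds. If $\theta>0$, the second holds for an interval of deferral periods around the life expectancy $1/\lambda$.

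The proof uses three lemmas. Let $\mathcal U_m$ be the set of measurable $\phi:\mathbb R\to[0,1]$ that vanish on $(-\infty,m)$, with the weak* topology of $L^\infty$. Put $P(\phi)=\int\lambda e^{-\lambda t}\phi(t)\,dt$. For $s\geqslant0$ define
$$Z_\phi(s,t)=1+\sum_{j\geqslant1}(-\beta)^j\int\phi(u_1)\cdots\phi(u_j)\,du,$$
where the integral is over $s+m\leqslant u_1$, $u_i+m\leqslant u_{i+1}$ and $u_j\leqslant t$. Thus $Z_\phi(s,t)=1$ for $t\leqslant s+m$. For larger $t$, separating the last or the first variable gives
$$Z_\phi(s,t)=1-\beta\int_{s+m}^t\phi(u)Z_\phi(s,u-m)\,du=1-\beta\int_{s+m}^t\phi(u)Z_\phi(u,t)\,du.\tag{2.2}$$
For $\phi=1_{[m,\infty)}$ we have $Z_\phi(s,t)=Z(t-s)$. The series is the hard-rod partition function at negative activity, which also appears in the Lovász local lemma (Shearer, 1985; Hofer-Temmel, 2017).

**Lemma 2.2.** *Suppose that an admissible strategy covers $A\subset[m,\infty)$, and let $\phi=1_A$. If $R\geqslant m$ and $Z_\phi(0,\cdot)\geqslant0$ on $[0,R]$, then*
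$$w\geqslant\beta\int_m^Re^{-rt}(D+\phi W)Z_\phi(0,t-m)\,dt\geqslant1-e^{-rR}Z_\phi(0,R)-r\int_0^Re^{-rt}Z_\phi(0,t)\,dt .$$

*Proof.* By (2.1) and (2.2), the nonnegative function $e^{-rt}W(t)Z_\phi(0,t)$ has derivative
$$-\beta e^{-r(t+m)}D(t+m)Z_\phi(0,t)-\beta e^{-rt}\phi(t)W(t)Z_\phi(0,t-m).$$
Integration over $[0,R]$ gives the first inequality. For the second, use $D+\phi W\geqslant\phi$ and $\beta\phi(t)Z_\phi(0,t-m)=-\partial_tZ_\phi(0,t)$, and integrate by parts. ∎

The next lemma holds for any $\beta>0$ and $m\geqslant0$ with $\beta m\leqslant1/e$. Set
$$U_\phi(s)=r\int_s^\infty e^{-r(t-s)}Z_\phi(s,t)\,dt,\qquad C(\phi)=1-U_\phi(0).$$

**Lemma 2.3.** *Let $\beta m\leqslant1/e$ and $\phi,\tilde\phi\in\mathcal U_m$.*

(a) *$Z_\phi>0$, and $\beta\phi(t)\leqslant-\partial_t\log Z_\phi(s,t)\leqslant\beta e^{e\beta m}\phi(t)$ for almost every $t>s+m$.*

(b) *We have $r/(r+H)\leqslant U_\phi\leqslant1$ and*
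$$1-U_\phi(s)=\beta\int_{s+m}^\infty e^{-r(u-s)}\phi(u)U_\phi(u)\,du,\tag{2.3}$$
$$U_\phi(s)-U_{\tilde\phi}(s)=\beta\int_{s+m}^\infty e^{-r(u-s)}(\tilde\phi-\phi)(u)\,Z_\phi(s,u-m)\,U_{\tilde\phi}(u)\,du.\tag{2.4}$$
*In particular, $C$ is strictly increasing.*

(c) *The least wealth from which $A\subset[m,\infty)$ can be covered is $C(1_A)$. From that wealth, every strategy covering $A$ satisfies $D=(1-W)1_A$.*

(d) *In the topology of locally uniform convergence, $Z_\phi(s,\cdot)$ and $U_\phi$ depend continuously on $(\beta,m,\phi)$, including at $m=0$.*

*Proof.* (a) Starting from $z=0$, iterate the map
$$z\mapsto\beta\phi(t)1_{\{t>s+m\}}\exp\int_{t-m}^tz .$$
The iterates increase. They are bounded by $e\beta$, because $e^{e\beta m}\leqslant e$. Their limit $z$ satisfies the stated bounds, and $\exp(-\int_s^tz)$ solves the first equation in (2.2), whose solution is unique.

(b) The second equation in (2.2) and Fubini's theorem give (2.3). Hence
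$$U_\phi'(t)=rU_\phi(t)-r+H\phi(t+m)U_\phi(t+m).\tag{2.5}$$
To obtain (2.4), differentiate $Z_\phi(s,t)e^{-rt}U_{\tilde\phi}(t)$ in $t$ and integrate over $(s,\infty)$. For $\phi=1_{[m,\infty)}$ the function $U_\phi$ is constant, and equals $r/(r+H)$ by (2.5). The bounds now follow from (a) and (2.4).

(c) By (2.3), the strategy $D=1_AU_{1_A}$ started from $C(1_A)$ has wealth $1-U_{1_A}\geqslant0$, so it covers $A$. Lemma 2.2 with $R\to\infty$ gives the lower bound. Equality there requires $D+1_AW=1_A$.

(d) By (a), the functions $Z_\phi(s,\cdot)$ are uniformly Lipschitz. Any locally uniform limit solves the limiting first equation in (2.2). Dominated convergence and the Lipschitz bound from (2.5) give the assertion for $U_\phi$. ∎

Parts (b) and (c) already prove Proposition 2.1(1). Now consider the relaxed problem
$$\text{maximize }P(\phi)\text{ over }\phi\in\mathcal U_m\text{ with }C(\phi)\leqslant w,\tag{2.6}$$
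and define the switching function
$$\Psi_\phi(t)=e^{(\lambda-r)t}Z_\phi(0,t-m)U_\phi(t).$$

**Lemma 2.4.** *Let $\beta m\leqslant1/e$ and $0<w<w_m^*$. Problem (2.6) has a maximizer, and its value is $\Phi_m(w)$. The indicator of the covered set of any optimal strategy is a maximizer. Every maximizer $\phi$ has $C(\phi)=w$, and for some $\kappa>0$ it satisfies, on $[m,\infty)$,*
$$\phi=1\text{ on }\{\Psi_\phi<\kappa\},\qquad\phi=0\text{ on }\{\Psi_\phi>\kappa\}.\tag{2.7}$$

*Proof.* Since $\beta-H\leqslant\beta rm<r$, we have $we^{rm}<\beta/(r+H)<1$. So no time before $m$ is covered, and each covered set is feasible in (2.6) by Lemma 2.3(c).

A maximizer exists by compactness. If $\phi$ is feasible, then $(1-\varepsilon)\phi$ has cost strictly below $w$ and is a weak* limit of indicators. Hence the value is $\Phi_m(w)$.

If a maximizer had $C(\phi)<w$, we could improve it by moving towards $1_{[m,\infty)}$. So $C(\phi)=w$, and $\phi$ is neither $0$ nor $1_{[m,\infty)}$. By (2.4), the derivative of $C$ in a direction $\zeta$ is $\beta\int e^{-\lambda t}\Psi_\phi\zeta\,dt$. Suppose that the essential supremum of $\Psi_\phi$ on $\{\phi>0\}$ exceeded its essential infimum on $\{\phi<1\}\cap[m,\infty)$. Transferring a little cover from the first set to the second would then raise $P$ and lower $C$, which is impossible. This proves (2.7). ∎

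***Proof of Proposition 2.1.*** **Step 1.** Let $\beta m>1/e$. In this case the equation $y'(t)+\beta y(t-m)=0$ has no eventually positive solution (Győri and Ladas, 1991, Chapter 2). Thus $T_*$ exists, and Lemma 2.2 with $R=T_*$ gives the lower bound in (2).

Put $Y(s)=r\int_s^{T_*}e^{-rt}Z(t-s)\,dt\geqslant0$ for $s\leqslant T_*$, and $Y=0$ afterwards. By (2.2),
$$e^{-rs}-Y(s)=e^{-rT_*}+\beta\int_{s+m}^\infty Y(u)\,du,\qquad s\leqslant T_*.$$
Take $w=1-Y(0)$ and $D(t)=e^{rt}Y(t)$ for $t\geqslant m$. Then $W>0$, $W+D=1$ on $[m,T_*]$, and $W\geqslant1$ afterwards. This proves (2).

**Step 2.** The waiting strategy covers $[b,\infty)$, where $we^{r(b-m)}=w_m^*$. This gives the probability in (3).

Let $\lambda\leqslant r$. By (2.3) and $U_\phi\geqslant1-w_m^*$, every feasible $\phi$ satisfies $\int re^{-r(t-m)}\phi\,dt\leqslant w/w_m^*$. The ratio $e^{-\lambda t}/e^{-rt}$ is nondecreasing, so $1_{[b,\infty)}$ maximizes $P$ under this constraint.

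Let $\lambda>r$. For $\phi=1_{[b,\infty)}$ we have $\Psi_\phi(t)=(1-w_m^*)e^{(\lambda-r)t}$ on $[b-m,b+m]$. This increases strictly through $b$, contradicting (2.7). ∎

## 3. Purchasing deferred term life insurance with a short deferral period

From now on $\lambda>r$. We have $w_0^*=h/(r+h)$. Let
$$V_1(w)=1-\Big(1-\frac w{w_0^*}\Big)^{\lambda/(r+h)},\qquad V_2(w)=\Big(\frac w{w_0^*}\Big)^{\lambda/r}.$$
Bayraktar et al. (2014, Proposition 3.5) proved that these functions cross at exactly one point $w^0\in(0,w_0^*)$. They also proved that the maximum probability for $m=0$ is $V=V_1$ on $[0,w^0]$ and $V=V_2$ on $[w^0,w_0^*]$.

Fix $w\in(0,w_0^*)$ with $w\neq w^0$, and use the following notation. The function $\phi_0$ is their optimal cover.

| Case | $\iota$ | $\gamma$ | $T$ | $\phi_0$ |
|---|---|---|---|---|
| $w<w^0$ | $1$ | $(\lambda-r)/h$ | $-\frac1{r+h}\log(1-w/w_0^*)$ | $1_{[0,T]}$ |
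| $w>w^0$ | $-1$ | $1-(\lambda-r)/h$ | $\frac1r\log(w_0^*/w)$ | $1_{[T,\infty)}$ |

In both cases $0<\gamma<1$. Put $\alpha=\arcsin(\gamma/2)$ and assume that
$$\frac\pi{4\alpha}-\frac12\notin\mathbb Z.\tag{3.1}$$
Let $N\geqslant2$ be the integer nearest to $\pi/(4\alpha)$. Define
$$\omega=\frac\pi4-\Big(N-\frac12\Big)\alpha\in(0,\alpha),\qquad\sigma=\frac{1-\cos\alpha\tan\omega}\gamma-\frac N2,$$
and
$$d_j=\begin{cases}\sin(\omega+j\alpha)/\cos\omega,&j\text{ odd},\\ \cos(\omega+j\alpha)/\cos\omega,&j\text{ even}.\end{cases}\tag{3.2}$$
Finally, let $\Phi_m^1(w)$ be the probability given by the single period whose cost is exactly $w$. This period is $[m,b]$ if $w<w^0$ and $[b,\infty)$ if $w>w^0$.

**Proposition 3.1.** *Let $\lambda>r$ and $w\in(0,w_0^*)\setminus\{w^0\}$, and assume (3.1). There is $m_0=m_0(r,\lambda,\theta,w)>0$ such that the following holds for $0<m<m_0$. An optimal strategy exists. Every optimal strategy has the form $D=(1-W)1_A$, where $A$ consists of exactly $N$ separate intervals:*

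- *if $w<w^0$, then $A=[m,t_0]\cup[t_1,t_2]\cup\dots\cup[t_{2N-3},t_{2N-2}]$;*
- *if $w>w^0$, then $A=[t_{2N-2},t_{2N-3}]\cup\dots\cup[t_2,t_1]\cup[t_0,\infty)$.*

*As $m\to0$, uniformly over optimal strategies,*
$$t_0\to T,\qquad\frac{|t_j-t_{j-1}|}m\to d_j\quad(1\leqslant j\leqslant2N-2).$$
*Moreover, $\sigma>0$ and*
$$\Phi_m(w)=\Phi_m^1(w)+\lambda he^{-\lambda T}\sigma m^2+o(m^2).\tag{3.3}$$

**Remark.** Moving away from the long period, the gaps grow like a sine and the periods of cover shrink like a cosine. For example, take $r=0.03$, $\lambda=0.04$ and $\theta=0.25$. Below $w^0$ we have $\gamma=0.2$, so there are eight periods for small $m$. Above $w^0$ we have $\gamma=0.8$, $N=2$ and $d_1=d_2=5/9$. There the policyholder is covered for about $5m/9$ years, uncovered for about $5m/9$ years, and then covered for life.

We need two lemmas. The first adds uniqueness to the known solution for $m=0$.

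**Lemma 3.2.** *For $m=0$, the only maximizer of (2.6) is $\phi_0$. Its switching function $\Psi_0$ has the property that $\Psi_0(t)-\Psi_0(T)$ has the sign of $\iota(t-T)$ for all $t\geqslant0$.*

*Proof.* Let $\Delta(v)=\lambda-h(1-v)V'(v)$, with the left derivative at $w^0$. Bayraktar et al. (2014, Lemma 3.4 and the proof of Proposition 3.5) show that $\Delta\geqslant0$ on $[0,w^0]$, that $\Delta\leqslant0$ on $(w^0,w_0^*]$, and that $\lambda V=rvV'+\Delta^+$.

With $x=v/w_0^*$, the two sign conditions read
$$(1-x)^{1-\lambda/(r+h)}-1+w_0^*x\geqslant0,\qquad\log\frac{x^{\lambda/r-1}(1-w_0^*x)}{1-w_0^*}\geqslant0 .$$
Both left sides are strictly concave. The inequalities are therefore strict in the interiors of their intervals.

For $\phi\in\mathcal U_0$, the function $W=1-U_\phi$ takes values in $[0,w_0^*]$ and solves $W'=rW-h\phi(1-W)$. Also $W'=0$ almost everywhere on $\{W=w^0\}$. Differentiating $e^{-\lambda t}V(W(t))$ gives
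$$P(\phi)=V(C(\phi))-\int_0^\infty e^{-\lambda t}\big(\Delta^+(W)-\phi\,\Delta(W)\big)\,dt.$$
The integrand is nonnegative, and $\phi_0$ attains $V(w)$. Hence a maximizer starts from $w$, equals $1$ while $0<W<w^0$, and equals $0$ while $w^0<W<w_0^*$. At time $T$ its wealth reaches $0$ or $w_0^*$. Equations (2.3) and (2.4) then force $\phi=\phi_0$ afterwards.

Direct substitution shows that $\Psi_0(t)/\Psi_0(T)$ equals $1-\Delta(W(t))/\lambda$ for $t<T$, and equals $e^{\iota h\gamma(t-T)}$ for $t>T$. This proves the sign property. ∎

The second lemma describes what happens within $O(m)$ of $T$. Let $\chi=1_{(-\infty,0)}$. Let $\mathcal G$ be the set of measurable $g:\mathbb R\to[0,1]$ for which $g-\chi$ has compact support. Define
$$E(g)=\gamma\int x\,(g-\chi)(x)\,dx-\iint_{x<y<x+1}(1-g(x))\,g(y)\,dx\,dy,$$
$$M(g)=\int(g-\chi),\qquad\psi_g(x)=\gamma x-1+\int_{x-1}^{x+1}g .$$
Expanding $E$ gives
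$$E(g+\zeta)-E(g)=\int\psi_g\zeta+\frac12\iint_{|x-y|<1}\zeta(x)\zeta(y)\,dx\,dy.\tag{3.4}$$

**Lemma 3.3.** *Let $0<\gamma<1$ and assume (3.1). There are points $x_0<\dots<x_{2N-2}$ with $x_j-x_{j-1}=d_j$ such that the indicator $g_*$ of*
$$(-\infty,x_0)\cup(x_1,x_2)\cup\dots\cup(x_{2N-3},x_{2N-2})$$
*has the following properties.*

(a) *For all $g\in\mathcal G$,*
$$E(g)\geqslant\tfrac\gamma2M(g)^2-\sigma,$$
*with equality exactly when $g=g_*(\cdot-M(g))$. Also $M(g_*)=0$ and $\sigma>0$.*

(b) *No two of the $x_j$ are at distance $1$. The function $\psi_{g_*}$ vanishes exactly at the $x_j$, and its derivative there is nonzero.*

The proof is in the Appendix.

***Proof of Proposition 3.1.*** Take any sequence $m\to0$ and any maximizers $\phi_m$ of (2.6). Write $Z_m$, $U_m$, $\Psi_m$ and $\kappa_m$ for the associated objects. It suffices to establish the description of $\phi_m$ and (3.3) along a subsequence. Lemmas 2.3(c) and 2.4 then give the statements about strategies.

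**Step 1. All switching takes place near $T$.** For fixed $\varepsilon>0$, the control $(1-\varepsilon)\phi_01_{[m,\infty)}$ is feasible for small $m$. So every weak* limit of $\phi_m$ is a maximizer for $m=0$. By Lemmas 3.2 and 2.3(d), $\phi_m\to\phi_0$, and $\Psi_m\to\Psi_0$ locally uniformly. Applying (2.7) on short intervals on each side of $T$ shows that $\kappa_m\to\kappa_0:=\Psi_0(T)$.

The sign property in Lemma 3.2 now gives, for fixed $\varepsilon$ and $R$ and small $m$,
$$\phi_m=\phi_0\quad\text{on }[m,R]\setminus[T-\varepsilon,T+\varepsilon].$$
For a large fixed $R$, we extend this to $[R,\infty)$ by induction over intervals of length $m$.

- Suppose $w<w^0$. Choose $R$ with $\frac r{r+h}e^{(\lambda-r)R-hT}>\kappa_0$. If $\phi_m=0$ on $[T+\varepsilon,t-m]$ and $t\geqslant R$, then $Z_m(0,t-m)=Z_m(0,R-m)\to e^{-hT}$. Since $U_m\geqslant r/(r+h)$, we get $\Psi_m(t)>\kappa_m$.
- Suppose $w>w^0$. Choose $R$ with $e^{(\lambda-r)R-h(R-T)}<\kappa_0$. If $\phi_m=1$ on $[T+\varepsilon,t-m]$ and $t\geqslant R$, then $Z_m(0,t-m)\leqslant e^{-\beta(t-R)}Z_m(0,R-m)$. Since $\beta>\lambda-r$ and $U_m\leqslant1$, we get $\Psi_m(t)<\kappa_m$.

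In both cases the required smallness of $m$ does not depend on $t$.

**Step 2. Rescaling.** Let $L_m=\log(\Psi_m/\kappa_m)$. By Step 1, $L_m$ has a zero $\tau_m\to T$. We can also choose $\rho_m\to0$, with $\rho_m/m\to\infty$ and $\rho_m\geqslant|\tau_m-T|$, such that $\phi_m(t)=\phi_0(t)$ whenever $t\geqslant m$ and $|t-\tau_m|>\rho_m$.

By (2.5),
$$L_m'(t)=\lambda-\frac r{U_m(t)}+H\phi_m(t+m)\frac{U_m(t+m)}{U_m(t)}+\frac d{dt}\log Z_m(0,t-m).$$
In both cases $\lambda-r/U_{\phi_0}(T)=\iota h\gamma$. Lemma 2.3 therefore gives, uniformly for $|t-\tau_m|\leqslant\rho_m$,
$$L_m'(t)=h\big[\iota\gamma+\phi_m(t+m)-\phi_m(t-m)\big]+o(1).$$

Write $t=\tau_m+\iota mx$. For $|x|\leqslant\rho_m/m$ put $g_m(x)=\phi_m(t)$ and $\ell_m(x)=L_m(t)/(hm)$. Put $g_m=\chi$ elsewhere. Then, uniformly on this range,
$$\ell_m'(x)=\gamma+g_m(x+1)-g_m(x-1)+o(1),\qquad\ell_m(0)=0.\tag{3.5}$$
Thus $|\ell_m(x)-\gamma x|\leqslant2+o(1)|x|$. By (2.7), $g_m=\chi$ for $|x|\geqslant5/\gamma$. Along a subsequence, $g_m\to g\in\mathcal G$ weak*, and $\ell_m\to\ell:=\psi_g-\psi_g(0)$ locally uniformly.

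**Step 3. Identification of $g$.** Let $\tilde g_m\in\mathcal G$ equal $\chi$ outside a fixed bounded set and converge weak* to $\tilde g$. Let $\tilde\phi_m$ be obtained from $\phi_m$ by replacing $g_m$ with $\tilde g_m$. Suppose that $P(\tilde\phi_m)=P(\phi_m)$. We claim that
$$C(\tilde\phi_m)-w=h^2\kappa_0e^{-\lambda T}m^2\big[E(\tilde g)-E(g)+o(1)\big].\tag{3.6}$$

Put $\zeta_m=\tilde g_m-g_m$ and $\zeta=\tilde g-g$. Equality of the probabilities implies $\int\zeta=0$. Apply (2.4) at $s=t=\tau_m+\iota mx$, with $x$ bounded. On the support of the integrand, the discount factor and $Z_m$ are $1+O(m)$, and $U_{\tilde\phi_m}(u)=U_m(t)+O(m)$. Hence
$$\frac{U_{\tilde\phi_m}(t)}{U_m(t)}=1-hm\int_{\iota(y-x)>1}\zeta_m(y)\,dy+o(m).$$
Next apply (2.4) at $s=0$ and use $P(\tilde\phi_m)=P(\phi_m)$. This gives
$$C(\tilde\phi_m)-w=\beta\kappa_m\int(\tilde\phi_m-\phi_m)e^{-\lambda t}\Big(e^{L_m}\frac{U_{\tilde\phi_m}}{U_m}-1\Big)dt.$$
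After division by $h^2\kappa_0e^{-\lambda T}m^2$, the right side tends to
$$\int\ell\zeta-\frac12\iint_{|x-y|>1}\zeta(x)\zeta(y)\,dx\,dy .$$
Since $\int\zeta=0$, this equals (3.4), which proves (3.6).

Let $a=M(g)$ and take $\tilde g_m=g_*(\cdot-a_m)$. Uniformly for bounded $a_m$,
$$P(\tilde\phi_m)-P(\phi_m)=\lambda me^{-\lambda T}\big(a_m-a+o(1)\big).$$
By the intermediate value theorem, we can choose $a_m\to a$ so that the probabilities agree. Then $C(\tilde\phi_m)\geqslant w$, since otherwise $\tilde\phi_m$ would be a maximizer with cost below $w$. By (3.6), $E(g)\leqslant E(g_*(\cdot-a))$. Lemma 3.3(a) yields $g=g_*(\cdot-a)$.

**Step 4. The exact count.** Rule (2.7) passes to the limit, so $g=1$ on $\{\ell<0\}$ and $g=0$ on $\{\ell>0\}$. Hence $\ell(a+x_0)=0$. The functions $\ell$ and $\psi_{g_*}(\cdot-a)$ differ by a constant, so they coincide.

Take small neighbourhoods of the points $a+x_j$. By Lemma 3.3(b) and (2.7), $g_m=g$ outside them for small $m$. No two of these points are at distance $1$. Inside each neighbourhood we therefore have $g_m(x\pm1)=g(x\pm1)$. By (3.5), $\ell_m$ is strictly monotone there and has exactly one zero. Thus $g_m$ is an indicator with exactly $2N-1$ switching points, which converge to the $a+x_j$. This proves the description of $\phi_m$.

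**Step 5. The gain.** Apply (3.6) with $\tilde g_m=\chi(\cdot-a_m')$, where $a_m'\to a$ again makes the probabilities agree. Here $E(\tilde g)=\gamma a^2/2$, so $E(\tilde g)-E(g)=\sigma$. The single period with probability $\Phi_m(w)$ therefore costs
$$w+h^2\kappa_0e^{-\lambda T}\sigma m^2+o(m^2).$$
Its free endpoint tends to $T$, as does that of the single period of cost $w$. By (2.4) and Lemma 2.3(d), their difference in cost is $h\kappa_0/\lambda+o(1)$ times their difference in probability. This proves (3.3). ∎

We now return to policies with term $n>0$. A strategy is a measure $\nu$ of purchases on $[0,\infty)$, with
$$W(t)=e^{rt}\Big(w-{}_{m|}K_n\int_{[0,t]}e^{-rs}\nu(ds)\Big)\geqslant0,\qquad D(t)=\nu\big([t-m-n,t-m)\big).$$
Let ${}_{m|}\Phi_n(w)$ be the supremum of the probability of achieving the goal.

**Corollary 3.4.** *Under the assumptions of Proposition 3.1, fix a sufficiently small $m>0$. Then ${}_{m|}\Phi_n(w)\to\Phi_m(w)$ as $n\to0$. Moreover, there are $n_0,\eta>0$ such that, for $0<n<n_0$, any strategy whose covered set is a union of fewer than $N$ intervals succeeds with probability at most ${}_{m|}\Phi_n(w)-\eta$.*

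*Proof.* Put $\beta_n=\beta e^{-\lambda n}$, so that ${}_{m|}K_n\geqslant\beta_n\int_m^{m+n}e^{-ru}du$. By Fubini's theorem, the benefit $D$ of an $n$-year strategy can be bought in model (2.1), with $\beta_n$ in place of $\beta$, leaving at least as much wealth at all times. Its covered set lies in $[m,\infty)$, and so has cost at most $w$ in that model.

By Lemma 2.3(d), weak* limits of covered sets as $n\to0$ are feasible in (2.6). Hence $\limsup{}_{m|}\Phi_n(w)\leqslant\Phi_m(w)$. A limit of unions of fewer than $N$ intervals is again such a union. By the proof of Proposition 3.1, it is not a maximizer. Compactness shows that the upper limit over these strategies is strictly below $\Phi_m(w)$.

Conversely, shrink an optimal set slightly to a finite union of intervals $A'$ with $C(1_{A'})<w$. Let $D'=1_{A'}U_{1_{A'}}$, which is bounded and piecewise continuous. At each time $jn$, buy the amount $\sup D'$, the supremum being taken over $(jn+m,jn+m+n]$. Since ${}_{m|}K_n/n\to H$, the discounted premiums paid up to time $t$ converge, uniformly in $t$, to those for $D'$. For small $n$, the surplus $w-C(1_{A'})$ pays the difference, so $A'$ is covered. Hence $\liminf{}_{m|}\Phi_n(w)\geqslant\Phi_m(w)$, and both assertions follow. ∎

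## 4. Summary and conclusions

We studied repeated purchases of deferred term insurance under constant mortality and interest. For an instantaneous term, Section 2 gave the ideal value for every deferral period. When $m>0$ and $\beta m\leqslant1/e$, waiting for that value is optimal exactly when $\lambda\leqslant r$.

Section 3 treated $\lambda>r$ and short deferral periods. Apart from the indifference wealth $w^0$ and the countably many values of $\gamma$ excluded by (3.1), the optimal cover below $w_0^*$ has exactly $N$ periods. The gain over a single period is of order $m^2$, but $N$ does not decrease as $m\to0$. It grows like $\pi/(2\gamma)$ as $\gamma\to0$.

We have not given a numerical value for $m_0$. Nor have we determined the optimal cover in the excluded cases, or for long deferral periods when $\lambda>r$. For a positive term, our conclusion holds only when $n$ is small after $m$ has been fixed. These cases, and the addition of a risky asset, are left open.

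## Appendix

**Proof of Lemma 3.3.** Translating $g$ by $a$ adds $a$ to $M$, and adds $\gamma aM(g)+\gamma a^2/2$ to $E$. Thus $E-\gamma M^2/2$ is invariant under translation, and every minimizer of $E$ has $M=0$. For (a), it suffices to show that $E$ has a unique minimizer $g_*$ of the stated form, with $E(g_*)=-\sigma<0$.

**Step 1. Reduction to indicators.** For every $g$, the function $\psi_g(x)$ has the sign of $x$ when $|x|>1/\gamma$. The right side of (3.4) equals $\int\psi_{g+\zeta/2}\,\zeta$. Hence replacing $g$ by $\chi$ outside $[-1/\gamma,1/\gamma]$ strictly lowers $E$, unless they already agree there. A minimizer exists by weak* compactness. By (3.4), every minimizer equals $1$ on $\{\psi_g<0\}$ and $0$ on $\{\psi_g>0\}$.

Let $g$ be a minimizer and let $I$ be an interval of length at most $1$. On $I\cap\{0<g<1\}$, replace $g$ by an indicator with the same integral. Both terms in (3.4) vanish, so the result is again a minimizer. Doing this successively on the cells of a fine partition gives an indicator minimizer with the same integral as $g$ on each cell. It is therefore enough to prove uniqueness among indicators.

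Fix an indicator minimizer $g$ and write $\psi=\psi_g$. Almost everywhere,
$$\psi'(x)=\gamma+g(x+1)-g(x-1)\in\{\gamma-1,\gamma,\gamma+1\}.\tag{A.1}$$
This is never zero, so $\{\psi=0\}$ is null. Put $A=\{\psi<0\}$ and $G=\{\psi>0\}$. Then $g=1_A$ almost everywhere.

**Step 2. The function $\psi$ has finitely many zeros.** Call a point *right-mixed* if each of its right neighbourhoods meets both $A$ and $G$. Define *left-mixed* similarly.

Suppose that zeros accumulate at $x$ from the right. Then $\psi'$ is nonconstant on every right neighbourhood of $x$. By (A.1), one of $x\pm1$ is right-mixed. Zeros accumulate at that point too, so a second application gives $y$ such that both $y$ and $y+1$ are right-mixed. Accumulation from the left gives the same conclusion with left-mixed points.

In either case we can choose:

- seven components of $G$ within $1/4$ of $y$, with union $B_1$;
- seven components of $G$ within $1/4$ of $y+1$, with union $B_2$;
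- seven components of $A$ within $1/4$ of $y$, with union $B_3$;

in such a way that $B_1<B_2-1<B_3$. Replace $g$ by $1-g$ on an interval of small length $\varepsilon$ at one end of each component.

Since $|\psi'|\leqslant2$, the first term in (3.4) is at most $21\varepsilon^2$. Points of $B_3$ are within distance $1$ of all points of $B_1\cup B_2$, whereas $B_1$ and $B_2$ are more than $1$ apart. The second term is therefore
$$\tfrac12(7\varepsilon)^2(3-2-2)=-\tfrac{49}2\varepsilon^2 .$$
The total is negative, a contradiction.

**Step 3. Spacing of the switching points.** Now $\psi$ is piecewise linear. Let $x_0<\dots<x_{2k}$ be its sign changes. Put $x_{-1}=-\infty$, $x_{2k+1}=\infty$ and $I_j=(x_{j-1},x_j)$. Then $g=1$ on the even intervals and $g=0$ on the odd ones. Until the end of Step 4, $d_j$ denotes the length of $I_j$ for $1\leqslant j\leqslant2k$. We claim that
$$d_j<1\quad(1\leqslant j\leqslant2k),\qquad d_{j-1}+d_j>1\quad(2\leqslant j\leqslant2k).\tag{A.2}$$

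For odd $j$, both one-sided slopes of $\psi$ at $x_j$ are negative, so they equal $\gamma-1$. By (A.1), $x_j-1$ lies inside an even interval and $x_j+1$ lies inside an odd one. This proves the first part of (A.2).

Suppose that the second part first fails at $j$. Then $I_j-1\subset I_{j-2}$. If $j$ is odd, (A.1) gives $\psi'>0$ on $I_j$. This is impossible, because $\psi$ vanishes at both ends of $I_j$.

So $j$ is even, and $\psi'(x)=\gamma-1+g(x+1)$ on $I_j$. The left slope at $x_j$ is positive. It therefore equals $\gamma$, and $g=1$ just to the left of $x_j+1$. Since $x_{j-1}+1$ lies inside an odd interval, there is an even $i\leqslant2k$ with
$$x_j<x_{j-1}+1<x_{i-1}<x_j+1\leqslant x_i<x_{i-1}+1 .$$

Let $p=(1-\gamma)/4$, $q=(1+\gamma)/4$ and $c=(3+\gamma)/4$. For small $\varepsilon$, replace $g$ by $1-g$ on the following five intervals.

| Interval | Change in $g$ | Bound on $\lvert\psi'\rvert$ |
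|---|---|---|
| $J_1=(x_{j-2},\,x_{j-2}+p\varepsilon)$ | $+1$ | $1+\gamma$ |
| $J_2=(x_{j-1}-q\varepsilon,\,x_{j-1})$ | $+1$ | $1-\gamma$ |
| $J_3=(x_j-\varepsilon,\,x_j)$ | $-1$ | $\gamma$ |
| $J_4=(x_{i-1}-c\varepsilon,\,x_{i-1})$ | $+1$ | $1-\gamma$ |
| $J_5=(x_i-q\varepsilon,\,x_i)$ | $-1$ | $1+\gamma$ |

Assume first that $x_i>x_j+1$. Two points are within distance $1$ exactly when both lie in $J_1\cup J_2\cup J_3$, or both in $J_3\cup J_4$, or both in $J_4\cup J_5$. By (3.4), the change in $E$, multiplied by $2/\varepsilon^2$, is at most
$$\begin{aligned}&(1+\gamma)p^2+(1-\gamma)q^2+\gamma+(1-\gamma)c^2+(1+\gamma)q^2\\&\qquad+(p+q-1)^2+(c-q)^2-2c\;=\;-\frac{(1-\gamma)^2}4\;<\;0.\end{aligned}$$

If $x_i=x_j+1$, the pairs from $J_3$ and $J_5$ add $q^2$ to this expression. In that case $g(x-1)=1$ on $J_5$, so the slope there is $\gamma$ rather than $1+\gamma$. This subtracts $q^2$, and the same bound holds. Either way minimality is contradicted, which proves (A.2).

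**Step 4. Solving for the lengths.** Put $d_0=d_{2k+1}=1$. For any configuration satisfying (A.2), the only switching points in $(x_j-1,x_j+1)$ are $x_j$ and its neighbours. The equations $\psi(x_j)=0$ therefore read
$$\gamma x_j=(-1)^j(d_{j+1}-d_j),\qquad0\leqslant j\leqslant2k.\tag{A.3}$$
Subtracting consecutive equations gives
$$d_{j+1}=d_{j-1}+(-1)^j\gamma d_j,\qquad1\leqslant j\leqslant2k.\tag{A.4}$$

Define $u\in(-\alpha,\pi/2)$ by $d_1=\sin\alpha+\cos\alpha\tan u$. Since $\gamma=2\sin\alpha$, the solution of (A.4) is (3.2) with $u$ in place of $\omega$. Positivity of the even terms gives $u+2k\alpha<\pi/2$. Hence
$$u':=\frac\pi2-u-(2k+1)\alpha\in(-\alpha,\pi/2).$$
The condition $d_{2k+1}=1$ says that $\cos u'=\cos u$. Assumption (3.1) excludes $u'=-u$. Therefore
$$u=\omega_k:=\frac\pi4-\Big(k+\frac12\Big)\alpha,\qquad d_{2k+1-j}=d_j .$$
Since $u>-\alpha$, we have $k\leqslant N$. Note that $\omega_{N-1}=\omega$.

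We next evaluate $E$ for a configuration satisfying (A.2) and (A.3). Summation by parts shows that its first term is
$$\frac\gamma2\sum_{j=0}^{2k}(-1)^jx_j^2=\frac12\sum_{j=1}^{2k}(d_j-d_j^2).$$
By (A.2), its double integral is
$$\sum_{\substack{j\text{ odd}\\ j<2k}}\Big[d_jd_{j+1}-\frac12(d_j+d_{j+1}-1)^2\Big]=\sum_{j=1}^{2k}\Big(d_j-\frac{d_j^2}2\Big)-\frac k2 .$$
Also $\sum_{j=1}^{2k}d_j=x_{2k}-x_0=2(1-d_1)/\gamma$. Thus $E=-\sigma_k$, where
$$\sigma_k=\frac{1-\cos\alpha\tan\omega_k}\gamma-\frac{k+1}2 .$$
We have $\sigma_0=0$. Using $\alpha=\omega_{k-1}-\omega_k$, we also have
$$\sigma_k-\sigma_{k-1}=\tfrac12\tan\omega_{k-1}\tan\omega_k .$$
This is positive for $1\leqslant k\leqslant N-1$ and negative for $k=N$. Hence, among $0\leqslant k\leqslant N$, the unique largest value is $\sigma_{N-1}=\sigma>0$.

It remains to check that $k=N-1$ gives a configuration satisfying (A.2). For $0\leqslant j\leqslant2k+1$, the angles $\omega+j\alpha$ lie in $[\omega,\pi/2-\omega]$. So $0<d_j<1$ for $1\leqslant j\leqslant2k$. Write $v=\omega+j\alpha$.

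- For even $j$, we have $d_j+d_{j+1}>\cos v+\sin v>1$.
- For odd $j$, the sum $d_j+d_{j+1}=[\sin v+\cos(v+\alpha)]/\cos\omega$ is concave in $v$. At both $j=1$ and $j=2k-1$ it equals $1+(1-\gamma)d_1>1$.

Defining the $x_j$ by (A.3) now gives a configuration $g_*$ with $E(g_*)=-\sigma$. Every indicator minimizer must have $k=N-1$, and so equals $g_*$. This proves (a).

**Step 5. Nondegeneracy.** By (A.2), no two switching points of $g_*$ are at distance $1$. So $\psi'(x_j)$ exists, and it is nonzero by (A.1).

On a bounded even interval, (A.2) shows that $g_*(x+1)$ is nondecreasing and $g_*(x-1)$ is nonincreasing. Thus $\psi$ is convex there, vanishes at the ends, and is strictly negative inside. In the same way it is concave and strictly positive inside each bounded odd interval.

On $I_0$ the slope of $\psi$ is $\gamma$, except on $(x_0-1,x_1-1)$, where it is $\gamma-1$. The only interior local maximum is
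$$\psi(x_0-1)=d_1-\gamma=\cos\alpha\,(\tan\omega-\tan\alpha)<0 .$$
Hence $\psi<0$ on $I_0$. The symmetry $g_*(x)=1-g_*(-x)$ gives $\psi>0$ on $I_{2k+1}$. This proves (b). ∎
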